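# Limits on evaluating many epidemic interventions with edge differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected size of an outbreak started by $s$ random sources in an $n$-node contact network has edge sensitivity $O(n/s)$, so it can be released accurately with edge differential privacy. Public health analyses need this quantity under many vaccination scenarios. For counting queries, exponentially many answers can be released privately. We show that this fails for outbreak sizes. For transmission probability $p=1$, any constant $\epsilon$, large $s\le n^{1/6}$ and quasi-polynomially small $\delta$, there is a fixed list of $s^{4.4}$ scenarios for which every $(\epsilon,\delta)$-private algorithm has error $\Omega(n)$ on some graph. When $s=\lfloor n^{1/7}\rfloor$, this extends to all $p\ge 10^6\epsilon$. For pure privacy and $p=1$, we need only $s^{1+\gamma}\le n$ scenarios, for any fixed $\gamma>0$, which nearly matches the Laplace mechanism. In contrast, if $p=o(\epsilon/\log^4 n)$, an inefficient $\epsilon$-private algorithm answers any polynomial-size list with error $o(n)$. Our main tool is a new reconstruction attack on a class of sensitivity-one counts, which tolerates any error below half of their range.

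## 1 Introduction

Network epidemic models are used mainly to compare interventions. An analyst vaccinates a set of nodes, computes the expected outbreak size on the remaining network, and repeats this for many candidate sets (see, e.g., Babay et al., 2022). The contacts in such a network are sensitive, which motivates the use of differential privacy (Dwork et al., 2006).

Li, Nguyen and Vullikanti (2024) studied the private release of one outbreak size. They showed that a fixed source can force error $\Omega(n)$, whereas $s$ random sources bring the sensitivity down to $O(n/s)$ on every graph. With independent noise and constant $\epsilon$, their bound allows about $s$ scenarios under pure privacy, and about $s^2$ under approximate privacy.

There are good reasons to expect far more. On a universe of polynomial size, exponentially many counting queries can be answered privately (Blum et al., 2008; Hardt and Rothblum, 2010), and there are only $\binom n2$ possible edges. Experiments also suggest that a private synthetic network can support epidemic simulations well (Hod et al., 2026). We ask whether random sources allow a guarantee of this kind for outbreak sizes.

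### 1.1 Our Contributions

Our main result is that they do not (Theorem 5.1). Let $p=1$, let $\epsilon$ be any constant, let $s\le n^{1/6}$ be large, and let $\delta\le e^{-\epsilon\ln^4s}/n$. We give a list of $s^{4.4}$ vaccination scenarios for which every $(\epsilon,\delta)$-edge private algorithm has error more than $n/100$ on some graph. The list is fixed and public, the running time is unrestricted, and each scenario alone can be answered with error $O(n/s)$. In particular, no private synthetic network is accurate for this list on all inputs. For $s=\lfloor n^{1/7}\rfloor$ and $\delta\le e^{-\ln^5n}$, the result holds for every $p\ge10^6\epsilon$.

For pure privacy we determine the exponent (Theorem 5.3). If $p=1$ and $\epsilon,\gamma>0$ are constants, then $s^{1+\gamma}$ scenarios force linear error whenever $s$ is large and $s^{1+\gamma}\le n$.

The difficulty is that an outbreak size is a sum over disjoint components. To move it by $\Omega(n)$, about $s$ disjoint sets of edges must all reflect the same secret. Storing the secret $s$ times does not help, since edge privacy need not protect it then. We instead obtain this agreement from a uniformly random table. We show that after a *private* hint is released, each of $s$ disjoint groups of rows approximately determines the same unknown Fourier coefficient.

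This gives a reconstruction attack on counts of the form "in how many groups does a sum exceed its threshold?" (Theorem 3.2). These counts have sensitivity one, and the attack works for any nontrivial accuracy. We then show that vaccination scenarios can evaluate such counts (Section 4).

Finally, we show that a condition on $p/\epsilon$ is necessary. If $p=o(\epsilon/\log^4n)$, an inefficient $\epsilon$-private algorithm outputs a synthetic graph with error $o(n)$ on any polynomial-size list (Theorem 6.1). For the values of $s$ and $\delta$ above and small $\epsilon$, the problem therefore changes from feasible to impossible at $p\approx\epsilon$, up to logarithmic factors.

### 1.2 Related Work

The lower bound of Li et al. (2024) concerns a single query of high sensitivity. We know of no earlier lower bound for many outbreak sizes with random sources.

For counting queries, the main lower bound techniques are reconstruction (Dinur and Nissim, 2003; Dwork and Yekhanin, 2008), packing (Hardt and Talwar, 2010) and fingerprinting (Bun et al., 2014). These bounds cannot give error proportional to a large range on a small universe. Indeed, under approximate privacy, counting queries can be answered with small relative error and polylogarithmic additive error (Ghazi et al., 2025). For recent progress under pure privacy, see Fitzsimons (2026).

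Arbitrary low-sensitivity queries are harder than counting queries (De, 2012). They can still be answered with error roughly the sensitivity times the square root of the data size (Dwork et al., 2010), so on sparse graphs our main result needs some upper limit on $s$. Our queries are much more restricted than arbitrary ones. Each is a sum over disjoint parts of the data, as in sample-and-aggregate (Nissim et al., 2007), with a partition that depends on the query.

We borrow several tools. The final step of our attack is the Fourier inversion of Dwork and Yekhanin (2008). Lemma 4.3 uses the Chinese remainder idea of Sinha and Thathachar (1997). Lemma 4.4 is the usual local decoding of Reed–Muller codes, viewed through disjoint recovery sets (Katz and Trevisan, 2000).

## 2 Preliminaries

### 2.1 Independent Cascades Model

Let $G=(V,E)$ have $n$ nodes, and let $G(p)$ keep each edge independently with probability $p\in(0,1]$. A *scenario* is a set $W\subseteq V$ of vaccinated nodes. We draw $s$ sources independently and uniformly from $V$, and sources in $W$ have no effect. The nodes eventually infected are those joined to a source in $G(p)-W$. The expected outbreak size is therefore

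$$f(G,W)=\mathbb E\sum_{C}\psi(|C|),\qquad \psi(t)=t\left(1-(1-t/n)^s\right),$$

where $C$ ranges over the components of $G(p)-W$. Differentiating gives $0\le\psi'\le2$ on $[0,n]$.

### 2.2 Differential Privacy Model

**Definition 2.1.** *An algorithm $A$ is $(\epsilon,\delta)$-private if $\Pr[A(x)\in S]\le e^\epsilon\Pr[A(x')\in S]+\delta$ for all neighboring inputs $x,x'$ and all events $S$. For edge privacy, two graphs on $V$ are neighbors if they differ in one edge. The case $\delta=0$ is called pure privacy, or $\epsilon$-privacy.*

We use group privacy: for inputs at distance at most $d$, the same inequality holds with parameters $(d\epsilon,\,de^{d\epsilon}\delta)$ (Dwork and Roth, 2014).

### 2.3 Problem Definition

The parameters $n,s,p$ and a list of scenarios $W_1,\dots,W_Q$ are public.

**Definition 2.2.** *An algorithm is $\alpha$-accurate for the list if, for every graph $G$, with probability at least $2/3$ it estimates all of the values $f(G,W_j)$ within $\alpha$.*

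The proof of Lemma 3.1 of Li et al. (2024) shows that merging two components changes $\sum_C\psi(|C|)$ by at most $2n/(es)$. Hence $f(\cdot,W)$ has sensitivity $O(pn/s)$. For $\epsilon\le1$, the Laplace and Gaussian mechanisms have accuracy

$$O\!\left(\frac{pn}{\epsilon s}\,Q\log 2Q\right)\quad\text{and}\quad O\!\left(\frac{pn}{\epsilon s}\sqrt{Q\log 2Q\,\log(1/\delta)}\right). \tag{1}$$

Our lower bounds depend on $p$ through the number of parallel edges needed for a reliable link:

$$\beta=1\ \text{ if }p=1,\qquad \beta=\lceil 10\ln n/p\rceil\ \text{ if }p<1.$$

## 3 A Reconstruction Attack on Grouped Queries

In this section, we prove a lower bound for tabular data. A *table* is a matrix $z\in\{-1,1\}^{N\times\ell}$, and two tables are neighbors if they differ in one row.

**Definition 3.1.** *A grouped query consists of a column $j$, signs $\sigma\in\{-1,1\}^N$, and disjoint, possibly empty, sets of rows $B_1,\dots,B_s$. Given integer thresholds $\tau_1,\dots,\tau_s\in[-N,N+1]$, its value is*

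$$\#\Big\{b:\ \sum_{i\in B_b}\sigma_iz_{ij}\ge\tau_b\Big\}.$$

This value has sensitivity one, and the constant answer $s/2$ has error at most $s/2$. We show that no private algorithm can guarantee less.

**Theorem 3.2.** *For all sufficiently large $s$ and all $\ell\le\ln^6s$, there are $N\le s^{4.4}$ and a list of at most $s^{4.4}$ grouped queries with the following property. Let $A(z,\tau)$ receive a table and thresholds for every query in the list. Suppose that $A$ is $(\epsilon,1/20)$-private in $z$ for each fixed $\tau$, where $3\epsilon+10\le\ell$. Then on some input, the probability that all answers of $A$ have error less than $s/2$ is below $2/3$.*

We first construct the groups. Let $k=\lceil4.39\log_2s\rceil$ and $N=2^k$, and choose $T=2^r\in[s,2s)$. Index the rows by $\mathbb F_2^k$, and identify these vectors with subsets of $[k]$. Write

$$\hat z_j(u)=\sum_i(-1)^{u\cdot i}z_{ij}.$$

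For a matrix $M\in\mathbb F_2^{r\times k}$ and $t\in\mathbb F_2^r$, define

$$c_t=M^{\top}t,\qquad \rho=\sum_{t\ne0}2^{-|c_t|/2}.$$

If $M$ is uniformly random, then $c_t$ is uniform for each $t\ne0$. Since $(1+2^{-1/2})/2<2^{-0.2284}$,

$$\mathbb E\rho\le T\left(\frac{1+2^{-1/2}}2\right)^k\le2s^{-0.002}.$$

Fix $M$ with $\rho\le2s^{-0.002}$. Each $u\in\mathbb F_2^k$ partitions the rows into $T$ groups

$$B(u,b)=\{i:\ M(u\cap i)=b\},\qquad b\in\mathbb F_2^r.$$

Let $y_j(u,b)=\sum_{i\in B(u,b)}(-1)^{u\cdot i}z_{ij}$ be the signed sum of a group.

**Lemma 3.3.** *For all $j,u,b$, we have $T\,y_j(u,b)=\hat z_j(u)+\Gamma_j(u,b)$, where*

$$\Gamma_j(u,b)=\sum_{t\ne0}(-1)^{t\cdot b}\,\hat z_j(u\setminus c_t).$$

*Proof.* We have $t\cdot M(u\cap i)=(u\cap c_t)\cdot i$, so

$$T\cdot\mathbf 1[i\in B(u,b)]=\sum_t(-1)^{t\cdot b+(u\cap c_t)\cdot i}.$$

Multiply by $(-1)^{u\cdot i}z_{ij}$, sum over $i$, and use $u+(u\cap c_t)=u\setminus c_t$. The term $t=0$ is $\hat z_j(u)$. □

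The corrections $\Gamma_j(u,b)$ involve only frequencies that avoid some $c_t$. There are few such frequencies, so we can release them privately. For each column $j$, each $t\ne0$ and each $w\subseteq[k]\setminus c_t$, the *hint* contains

$$h_{j,t,w}=\hat z_j(w)+\mathcal N(0,\lambda_t),\qquad \lambda_t=4\ell N\rho\,2^{-|c_t|/2}.$$

Here $\lambda_t$ is the variance, and all noise terms are independent. Let

$$\tilde\Gamma_j(u,b)=\sum_{t\ne0}(-1)^{t\cdot b}\,h_{j,t,u\setminus c_t}.$$

**Lemma 3.4.** *(a) Each $\tilde\Gamma_j(u,b)-\Gamma_j(u,b)$ is a centered Gaussian of variance $4\ell N\rho^2$.*

*(b) If $\mu,\mu'$ are the laws of the hint on neighboring tables, then $\mathbb E_{\mu'}[(d\mu/d\mu')^2]\le e$.*

*Proof.* The variance in (a) is $\sum_{t\ne0}\lambda_t=4\ell N\rho^2$.

For (b), changing a row moves each $\hat z_j(w)$ by at most 2. The sum of the squared shifts, each divided by its variance, is at most

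$$\sum_{t\ne0}\ell N2^{-|c_t|}\cdot\frac4{\lambda_t}=\frac1\rho\sum_{t\ne0}2^{-|c_t|/2}=1.$$

For Gaussians with equal covariance, the second moment in (b) is the exponential of this sum. □

*Proof of Theorem 3.2.* Let $R=\sqrt{N/(8\ell)}$, and let $\Theta$ be the set of multiples of $R$ of absolute value at most $2\sqrt N\ln s$. Fix any $s$ values of $b$. For each $j$, $u$ and $\theta\in\Theta$, the list has a query with column $j$, signs $(-1)^{u\cdot i}$, and the groups $B(u,b)$ for these $b$. Since $N\le2s^{4.39}$, the list has $\ell N|\Theta|\le s^{4.4}$ queries for large $s$.

Suppose that on every input, $A$ has all errors below $s/2$ with probability at least $2/3$. Draw $z$ uniformly, draw its hint, and run $A$. For query $(j,u,\theta)$, use the thresholds

$$\tau_b=\left\lceil\big(\theta+\tilde\Gamma_j(u,b)\big)/T\right\rceil.$$

Clipping these to $[-N,N+1]$ does not change the query's value. By Lemma 3.3, group $b$ is counted exactly when

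$$\hat z_j(u)+\Gamma_j(u,b)-\tilde\Gamma_j(u,b)\ge\theta. \tag{2}$$

We first show that the answers reveal many rows. The ratio of $R$ to the standard deviation in Lemma 3.4(a) is $1/(\sqrt{32}\,\ell\rho)$, which is at least $s^{0.001}$ for large $s$. By Gaussian tails, Hoeffding's inequality and a union bound, with probability $1-o(1)$ we have

$$|\tilde\Gamma_j(u,b)-\Gamma_j(u,b)|<R\quad\text{and}\quad|\hat z_j(u)|\le\sqrt N\ln s$$

for all $j,u,b$. So with probability at least $0.6$, these bounds hold and $A$ is accurate. Assume this event.

By (2), query $(j,u,\theta)$ has value $s$ if $\theta\le\hat z_j(u)-R$, and value 0 if $\theta\ge\hat z_j(u)+R$. Let $\theta_j(u)$ be the largest $\theta\in\Theta$ whose answer exceeds $s/2$, or 0 if there is none. Since $\Theta$ meets $(\hat z_j(u)-2R,\ \hat z_j(u)-R]$, we get $|\theta_j(u)-\hat z_j(u)|\le2R$. Put

$$\tilde z_{ij}=\frac1N\sum_u(-1)^{u\cdot i}\theta_j(u),$$

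and let $z'_{ij}\in\{-1,1\}$ be its sign. Parseval's identity gives $\sum_i(\tilde z_{ij}-z_{ij})^2\le4R^2$ for each $j$. Every wrong sign contributes at least 1, so at most $4\ell R^2=N/2$ rows of $z'$ are wrong. Averaging over rows, some fixed $i$ satisfies

$$P_0:=\Pr[z'_i=z_i]\ge0.3.$$

We now show that this contradicts privacy. Let $z^*$ be $z$ with row $i$ redrawn independently. Let $P_1$ be the probability that $z'_i=z_i$ when the hint is drawn from $z$ but $A$ runs on $z^*$. Let $P_2$ be the same probability when both use $z^*$.

In the last experiment $z'$ is independent of $z_i$, so $P_2=2^{-\ell}$. Lemma 3.4(b) and Cauchy–Schwarz give $P_1\le\sqrt{eP_2}$. Conditioned on $z$, $z^*$ and the hint, the thresholds are fixed, so the privacy of $A$ gives $P_0\le e^\epsilon P_1+1/20$. Since $\ell\ge3\epsilon+10$ and $2^{3/2}>e$,

$$P_0\le e^\epsilon\sqrt e\,2^{-\ell/2}+\frac1{20}\le\frac{\sqrt e}{32}+\frac1{20}<0.11,$$

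a contradiction. □

## 4 Computing with Contact Networks

In this section, we give the three constructions that turn grouped queries into vaccination scenarios.

### 4.1 From Programs to Scenarios

**Definition 4.1.** *A parity program on $x\in\{0,1\}^P$ is a directed acyclic graph with a start node and two sinks, accept and reject. Each non-sink node is labeled by a nonempty set of variables and has two outgoing arcs, marked 0 and 1. The computation follows the arc given by the parity of those variables. If all labels are singletons, we call it a branching program.*

A collection of programs is *read-once* if the labels of all nodes of all its programs are pairwise disjoint.

**Lemma 4.2.** *There is a constant $C_0$ such that the following holds whenever $P\ge s\ge2$ and $n\ge C_0\beta P\ln P$. There are $n$-node graphs $G_x$ for $x\in\{0,1\}^P$, and numbers $f_0$ and $\Delta\ge n/(25s)$, such that:*

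1. *Flipping one variable changes $4\beta$ edges of $G_x$.*
2. *For every read-once collection of $s$ parity programs, there is a scenario $W$ with*
$$|f(G_x,W)-f_0-\Delta\cdot\mathrm{acc}(x)|\le n/200\quad\text{for all }x,$$
*where $\mathrm{acc}(x)$ is the number of programs that accept $x$.*

*In particular, an estimate of $f(G_x,W)$ within $n/100$ gives $\mathrm{acc}(x)$ within $3s/8$.*

*Proof.* We first build a base graph from three kinds of parts.

- Each variable $x_v$ has a *switch*, with input nodes 0, 1 and output nodes 0, 1. Input $a$ is adjacent to output $a\oplus x_v$. These are the only edges that depend on $x$.
- There are $3P$ *junctions*, each with two input nodes adjacent to one output node.
- There are $2s$ *terminals*: output nodes $a_1,\dots,a_s$ and input nodes $a'_1,\dots,a'_s$.

Join the outputs to the inputs through a Beneš network. This network has $O(P\log P)$ nodes and edges, and it realizes any matching of outputs to inputs by node-disjoint paths that avoid all other outputs and inputs (Beneš, 1965; Leighton, 1992). Subdivide its edges. By vaccinating its interior nodes off the chosen paths, we can install any matching as a set of isolated *wires*.

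Now fix the programs. For each program node, wire the switches in its label in series, joining outputs 0, 1 of each switch to inputs 0, 1 of the next. A walk entering at input 0 leaves at the output equal to the parity, so the last two outputs represent the node's arcs. Add an arc from $a_b$ to the start of program $b$. Merge the arcs entering each program node with junctions, and wire the result to input 0 of its first switch. Do the same for the accepting sink of program $b$, ending at $a'_b$. Leave arcs into rejecting sinks unwired. No switch is needed twice, and there are at most $3P$ arcs, so there are enough junctions.

Orient wires from outputs to inputs, and edges within parts from inputs to outputs. The result is acyclic and has out-degree at most one, so each component is a tree with one sink. Hence $a_b$ is connected to $a'_b$ exactly when program $b$ accepts. Terminals of different programs are never connected.

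To obtain $G_x$, replace each terminal by a clique of size $K=\lfloor n/(4s)\rfloor$. Replace each of the other $n_0=O(P\log P)$ nodes by a clique of size $\beta$, and each edge by a fixed matching of size $\beta$ between the two cliques. For large $C_0$, we have $n\ge1000$, $\beta n_0\le n/500$ and $K\ge\max\{\beta,n/(5s)\}$. Pad with isolated nodes. The scenario $W$ consists of the padding and the cliques of the vaccinated base nodes. Property 1 is immediate.

With probability at least $1-1/n$, every clique stays connected in $G_x(p)$ and every matching keeps an edge. This is trivial for $p=1$. Otherwise, a matching fails with probability at most $e^{-p\beta}\le n^{-10}$. By a union bound over cuts, a clique fails with probability at most $\sum_{j\ge1}(ne^{-p\beta/2})^j\le2n^{-4}$.

On this event, the components are those of the base graph. Let $f_0=2s\psi(K)$ and $\Delta=\psi(2K)-2\psi(K)$. Since $0\le\psi'\le2$, the sum $\sum_C\psi(|C|)$ is within $2\beta n_0$ of $f_0+\Delta\cdot\mathrm{acc}(x)$. The failure event changes the expectation by at most 1, and $2\beta n_0+1\le n/200$. Finally,

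$$\Delta=2K\Big[\big(1-\tfrac Kn\big)^s-\big(1-\tfrac{2K}n\big)^s\Big]\ge\frac{2sK^2}n\big(1-\tfrac{2K}n\big)^{s-1}\ge\frac{sK^2}n\ge\frac n{25s}.$$

The last claim follows from $(n/100+n/200)/\Delta\le3s/8$. □

### 4.2 Comparing a Sum with Few Reads

The obvious branching program for a threshold test reads each variable once for every possible partial sum. We need far fewer reads.

**Lemma 4.3.** *Let $Y(x)=c_0+\sum_vc_vx_v$ have integer coefficients, with $|Y(x)|\le B$ for all Boolean $x$, where $B$ is large. Then the test $Y(x)\ge0$ has a branching program in which each variable labels $O(\ln^3B/\ln\ln B)$ nodes.*

*Proof.* Replacing $Y$ by $2Y+1$ and $B$ by $2B+1$, we may assume that $Y$ is never zero. Let $m_1,\dots,m_J$ be the primes in $(y,2y]$, where $y=2\ln(4B)$, and let $D$ be their product. By the prime number theorem, for large $B$,

$$D\ge4B,\qquad\ln D=O(y),\qquad\sum_jm_j=O(y^2/\ln y),\qquad\sum_j1/m_j\le0.01.$$

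Choose integers $e_j$ with $1/D=\sum_je_j/m_j$.

For an integer $a$, we estimate $aY/D$ modulo 1 in $J$ passes. Pass $j$ keeps a multiple of $1/m_j$ modulo 1 as its state. It first rounds the previous state, initially 0, to this grid. It then adds $ae_jY/m_j$ exactly, one term of $Y$ at a time, using $m_j$ nodes per variable. The final state is within $0.01$ of $aY/D$ modulo 1.

Run this for $a=1,2,4,\dots$, maintaining the invariant $|aY/D|\le1/4$, which holds at $a=1$. Represent the estimate by $\theta\in[-1/2,1/2)$. The invariant gives $|\theta-aY/D|\le0.01$. If $|\theta|\ge0.1$, then $\theta$ has the sign of $Y$, and we stop. Otherwise $|aY/D|<0.11$, and the invariant holds for $2a$.

Since $|Y|\ge1$, there are at most $\log_2D$ rounds. Each uses $\sum_jm_j$ nodes per variable. □

### 4.3 Providing Disjoint Reads

Lemma 4.2 needs separate variables for every read. Copying each bit would multiply the privacy loss per bit by the number of reads. The following encoding avoids this.

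**Lemma 4.4.** *Let $v\ge2$ and $h\ge1$ be integers, let $q\ge2v$ be a power of two, and let $\ell=\lfloor q/v\rfloor^v\,h\log_2q$. Messages of $\ell$ bits can be encoded in $q^{v+h}$ bits so that:*

1. *Any two codewords differ in at most $2q^v$ positions.*
2. *For each message position, there are $q^{v-1}$ fixed, disjoint, nonempty sets of codeword positions, each of whose parities equals that message bit.*

*Proof.* Fix $S\subseteq\mathbb F_q$ of size $\lfloor q/v\rfloor$, and view the message as a map $S^v\to\mathbb F_q^h$. Interpolate it by a polynomial map $F:\mathbb F_q^v\to\mathbb F_q^h$ of degree less than $|S|$ in each variable. Its total degree is at most $q-2$. The codeword is $x_{w,a}=\mathbf 1[F(w)=a]$. It has $q^v$ ones, which gives property 1.

A message bit has the form $\phi(F(u))$, where $u\in S^v$ and $\phi:\mathbb F_q^h\to\mathbb F_2$ is a nonzero $\mathbb F_2$-linear map. A polynomial of degree at most $q-2$ sums to zero on every line. So for each line $L$ through $u$,

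$$\phi(F(u))=\sum_{w\in L\setminus\{u\}}\ \sum_{a:\,\phi(a)=1}x_{w,a}\pmod 2.$$

There are at least $q^{v-1}$ such lines, and they meet only at $u$. □

## 5 Lower Bounds

### 5.1 Approximate Privacy

We now combine the previous two sections to prove our main result.

**Theorem 5.1.** *There is an absolute constant $s_0$ such that the following holds. Suppose that $s\ge s_0$ and*

$$n\ge\beta s^6,\qquad\epsilon\beta\le10^{-4}\ln s,\qquad\delta\le e^{-\epsilon\beta\ln^4s}/n.$$

*Then there is a list of at most $s^{4.4}$ scenarios for which no $(\epsilon,\delta)$-edge private algorithm is $(n/100)$-accurate.*

*Proof.* Let $q$ be a power of two in $(\frac14\ln s,\frac12\ln s]$, and let $h$ be the largest integer with $q^h\le\sqrt s$. For large $s$, we have $h\log_2q\ge0.7\ln s$. Apply Lemma 4.4 with $v=4$. Its message length satisfies

$$0.0027\,q^4\ln s\le\ell\le\ln^6s.$$

Take the grouped queries of Theorem 3.2 for this $\ell$.

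Given a table $z$ and thresholds $\tau$, we form a string $x=x(z,\tau)$ as follows. Encode each row of $z$ separately by Lemma 4.4. For every threshold $\tau_b$ of every query, append $q^3$ copies of each of the $O(\log s)$ binary digits of $\tau_b+N$. The length $P$ of $x$ satisfies

$$s\le P\le Nq^4\sqrt s+O(s^{5.4}q^3\log s)\le s^{5.5}.$$

Hence $C_0\beta P\ln P\le n$, and Lemma 4.2 applies.

Consider one grouped query. The test for group $b$ is a linear inequality in the entries $z_{ij}$ for $i\in B_b$ and the digits of $\tau_b+N$. Its values are $O(N)$ in absolute value. By Lemma 4.3, it has a branching program that reads each of these bits at $o(\ln^3s)$ nodes, which is at most $q^3$ for large $s$.

Label the different reads of $z_{ij}$ by different sets from Lemma 4.4, and the different reads of a digit by different copies. The groups are disjoint, so each row is used by at most one of the $s$ programs. The resulting collection is therefore read-once, and $\mathrm{acc}(x)$ is the value of the query. Lemma 4.2 gives a scenario for it, which depends on neither $z$ nor $\tau$. These scenarios form our list.

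Suppose that some $(\epsilon,\delta)$-edge private algorithm is $(n/100)$-accurate for the list. Let $A(z,\tau)$ run it on $G_{x(z,\tau)}$ and convert its estimates as in Lemma 4.2. With probability at least $2/3$, $A$ answers all grouped queries within $3s/8<s/2$.

For fixed $\tau$, changing a row of $z$ flips at most $2q^4$ variables. It therefore changes at most

$$d=8\beta q^4\le\tfrac12\beta\ln^4s$$

edges. By group privacy, $A$ is $(\epsilon',\delta')$-private in $z$, where

$$\epsilon'=\epsilon d\le0.0008\,q^4\ln s,\qquad\delta'=de^{\epsilon d}\delta\le d/n\le1/20.$$

For large $s$ we have $3\epsilon'+10\le\ell$, which contradicts Theorem 3.2. □

**Corollary 5.2.** *The conclusion of Theorem 5.1 holds in each of the following cases.*

*(a) $p=1$, $\epsilon$ is a constant, $s\le n^{1/6}$ is sufficiently large, and $\delta\le e^{-\epsilon\ln^4s}/n$.*

*(b) $p=1$, $\epsilon\le\ln^{-3}n$, $s\le n^{1/6}$ is sufficiently large, and $\delta\le n^{-2}$.*

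*(c) $n$ is sufficiently large, $s=\lfloor n^{1/7}\rfloor$, $n^{-1/8}\le\epsilon\le10^{-6}p$, and $\delta\le e^{-\ln^5n}$.*

*Proof.* Cases (a) and (b) follow from $\beta=1$. In case (c), $\beta\le11\ln n/p$. This gives $\beta s^6\le n$ and $\epsilon\beta\le1.1\cdot10^{-5}\ln n\le10^{-4}\ln s$, and the condition on $\delta$ follows. □

### 5.2 Pure Privacy

For pure privacy, a packing argument shows that the Laplace mechanism in (1) already answers nearly as many scenarios as possible.

**Theorem 5.3.** *For every $\gamma>0$, there is $c_\gamma>0$ such that the following holds for all sufficiently large $s$. If $n\ge\beta s^{1+\gamma}$ and $\epsilon\beta\le c_\gamma\ln s$, then there is a list of at most $s^{1+\gamma}$ scenarios for which no $\epsilon$-edge private algorithm is $(n/100)$-accurate.*

*Proof.* Fix $v\ge2$ with $2/(v-1)<\gamma$. Let $q$ be the least power of two with $q^{v-1}\ge s$, and apply Lemma 4.4 with $h=1$. The codeword length is $P=q^{v+1}=O(s^{1+2/(v-1)})$, so Lemma 4.2 applies for large $s$.

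Each message bit is computed by each program in a read-once collection of $s$ one-node programs. This gives $\ell\le P\le s^{1+\gamma}$ scenarios. On a codeword, $\mathrm{acc}(x)\in\{0,s\}$ for each of them, so accurate answers determine the message.

The $2^\ell$ corresponding graphs are within $8\beta q^v$ edges of each other. Run an accurate $\epsilon$-private algorithm on any one of them. By group privacy, every message is decoded with probability at least $\frac23e^{-8\epsilon\beta q^v}$. Hence

$$\ell\ln2\le8\epsilon\beta q^v+\ln(3/2).$$

On the other hand, $\ell\ln2\ge(q/2v)^v\ln q\ge(2v)^{-v}q^v(\ln s)/v$. With $c_\gamma=(2v)^{-v}/(16v)$, these bounds are contradictory for large $s$. □

## 6 Small Transmission Probabilities

In this section, we show that the lower bounds need a condition on $p/\epsilon$. The argument applies to arbitrary functions $g_1,\dots,g_Q$ from graphs on $V$ to $[0,1]$. Write $\bar g_j(G)=\mathbb E\,g_j(G(p))$, which is a subsampling query in the spirit of Blanc (2023). Each $f(G,W)/n$ has this form. Let

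$$\mathrm{err}(G,H)=\max_j|\bar g_j(G)-\bar g_j(H)|.$$

**Theorem 6.1.** *For $n\ge3$ and any $g_1,\dots,g_Q$, there is an $\epsilon$-edge private algorithm, not necessarily efficient, that on every input $G$ outputs a graph $H$ with*

$$\mathbb E\,\mathrm{err}(G,H)=O\!\left(\sqrt{\frac{p\ln^3n\,\ln2Q}\epsilon}+\frac1{n^2}\right).$$

We will reweight an arbitrary distribution on graphs until all the $\bar g_j$ concentrate, and then apply the minimax theorem. Let $m=\binom n2$. For a distribution $\pi$ and $\theta\ge0$, let $X\sim\pi$ and $Y=X(p)$, and define

$$\Psi_\theta(\pi)=\max_Z\ \big[I(Z;Y)-\theta I(Z;X)\big]\ \ge0.$$

Here $I$ is mutual information, and $Z$ ranges over finite-valued variables independent of $Y$ given $X$. The maximum exists by Carathéodory's theorem and compactness.

This potential is the information bottleneck objective (Tishby et al., 1999), and its vanishing is a strong data processing inequality (Anantharam et al., 2013). Conditioning until such a potential is small is a familiar idea (e.g., Raghavendra and Tan, 2012). We replace the conditioning by a reweighting that is compatible with privacy.

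Distances between graphs count differing edges, and $\mathrm{EM}$ denotes the corresponding earth mover distance.

**Lemma 6.2.** *For all distributions $\nu$ and $\mu$, we have $\Psi_\theta(\nu)\le\Psi_\theta(\mu)+3p\ln m\cdot\mathrm{EM}(\nu,\mu)+m^{-2}$.*

*Proof.* Take an optimal $Z$ for $X\sim\nu$. Draw $X'\sim\mu$ from an optimal coupling, independently of $Z$ given $X$. Use the same edge coins for $Y=X(p)$ and $Y'=X'(p)$, and let $S$ be their symmetric difference.

Data processing gives $I(Z;X')\le I(Z;X)$. Also, $I(Z;Y)$ exceeds $I(Z;Y')$ by at most the entropy of $S$. Comparing with the distribution proportional to $m^{-3|S|}$, this entropy is at most $3\ln m\cdot\mathbb E|S|+m^{-2}$. Finally, $\mathbb E|S|=p\,\mathrm{EM}(\nu,\mu)$. □

**Lemma 6.3.** *For every $\pi$, $\theta\ge0$ and $\kappa,\eta>0$, there is a 1-Lipschitz function $\varphi$ on graphs such that $\nu\propto\pi e^{-\eta\varphi}$ satisfies*

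$$\Psi_{\theta+\kappa}(\nu)\le\frac{3p\ln m}{\kappa\eta}\,\Psi_\theta(\pi)+m^{-2}.$$

*Proof.* Let $Z$ attain $\Psi_{\theta+\kappa}(\pi)$. Then $\kappa I(Z;X)\le\Psi_\theta(\pi)$, so some conditional law $\mu$ of $X$ given $Z$ has $\mathrm{KL}(\mu\|\pi)\le\Psi_\theta(\pi)/\kappa$. Moreover $\Psi_{\theta+\kappa}(\mu)=0$. Otherwise we could refine $Z$ on that value and, by the chain rule, exceed the maximum.

Among 1-Lipschitz functions that vanish at the empty graph, let $\varphi$ maximize the concave function

$$J(\varphi)=-\eta\,\mathbb E_\mu\varphi-\ln\mathbb E_\pi e^{-\eta\varphi}.$$

Its gradient is $\eta(\nu-\mu)$. First-order optimality and Kantorovich duality give $\mathbb E_\nu\varphi-\mathbb E_\mu\varphi=\mathrm{EM}(\nu,\mu)$. Therefore

$$\eta\,\mathrm{EM}(\nu,\mu)+\mathrm{KL}(\nu\|\pi)=J(\varphi)\le\mathrm{KL}(\mu\|\pi),$$

where the last step is the Donsker–Varadhan inequality. So $\mathrm{EM}(\nu,\mu)\le\Psi_\theta(\pi)/(\kappa\eta)$, and Lemma 6.2 completes the proof. □

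*Proof of Theorem 6.1.* Let $L=\lceil3\log_2m\rceil$, $\eta=\epsilon/(2L)$ and $\kappa=6p\ln m/\eta$. Any $\pi$ has $\Psi_0(\pi)\le m$. Apply Lemma 6.3 $L$ times. Each step halves the bound on the potential and adds $m^{-2}$. We obtain $\nu\propto\pi w$, where $\ln w$ is $(\epsilon/2)$-Lipschitz and

$$\Psi_\theta(\nu)\le3m^{-2},\qquad\theta=L\kappa=O(p\ln^3n/\epsilon).$$

Add the functions $1-g_j$ to the list. For $X\sim\nu$, let $Z$ be the first index maximizing $\bar g_j(X)-\mathbb E_\nu\bar g_j$. Then $I(Z;Y)\le I_0:=\theta\ln2Q+3m^{-2}$. Pinsker's inequality, applied to $g_Z(Y)$, gives

$$\mathbb E\max_j|\bar g_j(X)-\mathbb E_\nu\bar g_j|\le\sqrt{I_0/2}.$$

By averaging over an independent sample from $\nu$, some graph $H$ has $\mathbb E_\nu\,\mathrm{err}(X,H)\le\alpha:=\sqrt{2I_0}$.

Now consider families $(w_H)_H$ of nonnegative functions on graphs with $\sum_Hw_H(\emptyset)=1$ and $w_H(G)\le e^{\epsilon/2}w_H(G')$ for all neighbors $G,G'$. They form a compact convex set. We have shown that for every $\pi$, some family satisfies

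$$\sum_G\pi(G)\sum_Hw_H(G)\big(\mathrm{err}(G,H)-\alpha\big)\le0.$$

By the minimax theorem, one family satisfies this for all $\pi$, including all point masses. On input $G$, output $H$ with probability proportional to $w_H(G)$. The expected error is at most $\alpha$. Between neighbors, the weight and the normalizer each change by a factor of at most $e^{\epsilon/2}$, so the algorithm is $\epsilon$-private, as in McSherry and Talwar (2007). □

Theorem 6.1, Markov's inequality and Corollary 5.2(c) give the following threshold.

**Corollary 6.4.** *Let $n$ be large, $s=\lfloor n^{1/7}\rfloor$, $n^{-1/8}\le\epsilon\le10^{-6}$ and $0\le\delta\le e^{-\ln^5n}$. If $p=o(\epsilon/\ln^4n)$, every list of $\mathrm{poly}(n)$ scenarios has an $o(n)$-accurate $(\epsilon,\delta)$-edge private algorithm. If $p\ge10^6\epsilon$, some list of at most $n^{0.63}$ scenarios has no $(n/100)$-accurate one.*

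## 7 Conclusion

Random sources make a single outbreak size easy to release. We have shown that when transmission is likely compared with $\epsilon$, and under the conditions of Theorem 5.1, they support only polynomially many vaccination scenarios in the worst case. The obstruction already appears for sensitivity-one counts over disjoint groups of short records.

Our results leave several gaps. Under approximate privacy, the right exponent lies between 2 and 4.4. For constant $\epsilon$ and $p=1$, we need quasi-polynomially small $\delta$ to reach $s=n^{\Omega(1)}$; with $\delta=n^{-2}$, our bound covers only $s\le\exp((\ln n/\epsilon)^{1/4})$. The algorithm of Theorem 6.1 is not efficient. Finally, our hard networks and scenarios are engineered, and it is open which natural restrictions on either one allow exponentially many private answers.

## References

V. Anantharam, A. Gohari, S. Kamath, and C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.

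A. Babay, M. Dinitz, A. Srinivasan, L. Tsepenekas, and A. Vullikanti. Controlling epidemic spread using probabilistic diffusion models on networks. In *AISTATS*, 2022.

V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

G. Blanc. Subsampling suffices for adaptive data analysis. In *STOC*, 2023.

A. Blum, K. Ligett, and A. Roth. A learning theory approach to non-interactive database privacy. In *STOC*, 2008.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

A. De. Lower bounds in differential privacy. In *TCC*, 2012.

I. Dinur and K. Nissim. Revealing information while preserving privacy. In *PODS*, 2003.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

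C. Dwork, G. N. Rothblum, and S. Vadhan. Boosting and differential privacy. In *FOCS*, 2010.

C. Dwork and S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. In *CRYPTO*, 2008.

J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and S. Sachdeva. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809, 2025.

M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

S. Hod, D. Nayak, J. R. Gantenberg, I. Kalemaj, T. A. Trikalinos, and A. Smith. Differentially private modeling of disease transmission within human contact networks. arXiv:2604.07493, 2026.

J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *STOC*, 2000.

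F. T. Leighton. *Introduction to Parallel Algorithms and Architectures*. Morgan Kaufmann, 1992.

G. Z. Li, D. Nguyen, and A. Vullikanti. Computing epidemic metrics with edge differential privacy. In *AISTATS*, 2024.

F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

R. K. Sinha and J. S. Thathachar. Efficient oblivious branching programs for threshold and mod functions. *Journal of Computer and System Sciences*, 55(3), 1997.

N. Tishby, F. C. Pereira, and W. Bialek. The information bottleneck method. In *Allerton Conference on Communication, Control, and Computing*, 1999.
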